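\documentclass[twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,cite,float}
\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newenvironment{myproof}{\par\noindent{\em Proof:}\ }{\hspace*{\fill}$\Box$\par}
\newcommand{\done}{\hspace*{\fill}$\Box$}
\newcommand{\rand}{\rho^{\mbox{\tiny RAND}}}
\newcommand{\Ebb}{\mathbb{E}}
\newcommand{\Pbb}{\mathbb{P}}
\newcommand{\Ec}{\mathcal{E}}

\begin{document}

\title{A Short Proof of Logarithmic Regret for\\ Distributed Learning and Access with Random Ranks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The policy $\rand$ of Anandkumar, Michael, Tang and Swami lets $U$ secondary users share $C\geq U$ channels of unknown availability without exchanging messages. Their main theorem states that its regret is logarithmic in the number of slots. We give a short proof of this theorem for the unmodified policy. It consists of a counting bound and two facts about a pair of consecutive slots, and the only outside result it uses is Hoeffding's inequality. We obtain an explicit finite-time upper bound for all $U\leq C$ and a lower bound of the same order for $U<C$. The original proof relies on a lemma asserting that the users order the channels correctly in all but logarithmically many slots. Our proof does not need this lemma, and we show by an example that it is false in general.
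\end{abstract}

\section{Introduction}

In a cognitive radio network, secondary users look for channels that the primary users have left idle. Each secondary user can sense one channel per slot, and has to find out from its own observations which channels are most often free. It must also stay out of the way of the other secondary users, with whom it cannot communicate. The throughput lost to these two tasks is called the {\em regret}.

One of the first policies for this problem is $\rand$, due to Anandkumar, Michael, Tang and Swami \cite{AMTS}. Each of the $U$ users sorts the $C$ channels by an upper confidence bound on their availabilities. It holds a rank $r\in\{1,\ldots,U\}$, selects the $r$th channel on its list, and draws a new rank after a collision. The main theorem of that paper \cite[Thm.~4]{AMTS} states that the regret over $n$ slots is $\Theta(\log n)$.\footnote{Statements in \cite{AMTS} are quoted and numbered as in the arXiv version of June 2010.}

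The difficulty lies in counting collisions. The proof in \cite{AMTS} first bounds the absorption time of a Markov chain that describes users with correct lists. It then bounds the number of slots in which some list is wrong, and restarts the chain after each of them. The time spent in poor channels needs a separate estimate, and the lower bound is imported from \cite{LZ}.

Do the lists have to be correct at all? We show that they do not. It is enough to ask whether each user has often sensed the one channel that it is now selecting.

\subsection{Our Contributions}

Our main contribution is a simpler proof of the theorem. Call a slot {\em good} if all confidence intervals are valid and every user selects a channel that it has already sensed more than a suitable multiple of $\log n$ times. The argument has three steps.
\begin{enumerate}
\item The expected number of bad slots is $O(\log n)$, since a channel that is selected often has been sensed often.
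\item A user that keeps its rank over two consecutive good slots also keeps its channel.
\item After a good slot with a collision, the next slot is bad or collision-free with probability at least a constant $p>0$.
\end{enumerate}
By the second step, a run of good slots with collisions can begin only after a bad slot. By the third, such runs have mean length at most $1/p$. Good slots without collisions have no regret, so the upper bound follows. We need no Markov chain, no comparison with an idealized process, and no separate treatment of the poor channels. The lower bound is read off from a single good slot.

The proof also repairs the original one. The bound on the number of slots with a wrong list \cite[Lemma~3]{AMTS} fails already for two users and two channels (Proposition~\ref{prop:wrong}). In addition, we allow a collision on a busy channel to go unnoticed, as it does when the only feedback is an acknowledgement.

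{\em Remark:} The upper bound holds for all $U\leq C$, and the lower bound for $U<C$. The lower bound used in \cite{AMTS} has the same scope, since it is an empty sum when $U=C$. Some restriction is necessary, because the regret is zero when $U=C=1$. We do not treat the second policy of \cite{AMTS}, which is designed for an unknown number of users.

\subsection{Related Work}

The closest work is \cite{AMTS} itself. From it we keep the plan of charging collisions to a logarithmic number of bad slots, and the observation that one lucky draw of ranks separates the users. The statistic used by the policy is that of Auer, Cesa-Bianchi and Fischer \cite{ACF}, and our first step is their counting argument. The term {\em saturated}, for an arm that has been sampled often, comes from the analysis of Thompson sampling by Agrawal and Goyal \cite{AG12}. The same authors show in \cite{AG13} that their randomized rule plays an unsaturated arm with constant probability. Our third step applies this idea to random ranks.

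Several works obtain guarantees for other policies. Liu and Zhao \cite{LZ} let the users share the best channels by time division. Gai and Krishnamachari \cite{GK} combine upper and lower confidence bounds so that a user can target the channel of a prescribed rank. Rosenski, Shamir and Szlak \cite{RSS} separate learning from a later phase in which the users settle on channels. Besson and Kaufmann \cite{BK} sharpen the bound on the time that $\rand$ spends in poor channels, using a different statistic. They bound collisions for a new policy, MCTopM, in which a user holds on to a channel rather than a rank. Our second step shows that, across good slots, $\rand$ does this by itself.

Boursier and Perchet \cite{BP19} show that the constant in the lower bound of \cite{LZ} is not valid for all policies that exploit collision feedback. We therefore prove the lower bound directly. A survey of the area is given in \cite{BP24}. We are not aware of a proof of the collision bound for $\rand$ by a route other than that of \cite{AMTS}.

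\subsubsection*{Organization \& Suggested Reading}
Sections~\ref{sec:model} and~\ref{sec:known} set up the model and the statistic. Section~\ref{sec:main} establishes the upper bound. Section~\ref{sec:lower} contains the lower bound and a comparison with the original analysis, and Section~\ref{sec:conclusion} concludes. The three lemmas are proved in the Appendix. A reader who knows \cite{AMTS} can start at Section~\ref{sec:prelim}.

\section{System Model \& Formulation}\label{sec:model}

\subsubsection*{Notation}
Logarithms are natural. We number the channels in decreasing order of availability; the users do not know this order. Channels $1,\ldots,U$ are the {\em $U$-best} channels.

\subsection{Sensing \& Channel Models}

The model is that of \cite{AMTS}. There are $U\geq1$ users and $C\geq U$ channels, with availabilities
\[ 1>\mu_1>\mu_2>\cdots>\mu_C>0. \]
Let $W_i(t)$ indicate that channel $i$ is free in slot $t$. These variables are independent, and $\Ebb[W_i(t)]=\mu_i$. In slot $t$, each user selects one channel $i$, observes $W_i(t)$, and transmits if the channel is free. We write $T_{i,j}(t)$ for the number of times that user $j$ selects channel $i$ in slots $1,\ldots,t$.

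A user {\em collides} if another user selects the same channel, whether or not that channel is free. A transmission succeeds exactly when its sender does not collide. Under {\em acknowledgement feedback}, a user detects a collision only if the channel is free. Under {\em full feedback}, it detects every collision. The model of \cite{AMTS} is stated with acknowledgements, while its collision count treats every collision as detected. We cover both cases by setting
\[
\theta:=\begin{cases}\mu_U^{\lfloor U/2\rfloor}&\text{under acknowledgement feedback,}\\ 1&\text{under full feedback.}\end{cases}
\]

\subsection{Regret of a Policy}

Let $S(t)$ be the set of channels selected by exactly one user in slot $t$. The regret is
\[
R(n):=\sum_{t=1}^n\Ebb[\ell(t)],\qquad
\ell(t):=\sum_{k=1}^U\mu_k-\sum_{i\in S(t)}\mu_i .
\]
At most $U$ channels are selected in a slot, so $0\leq\ell(t)\leq U\mu_1$. Moreover, $\ell(t)=0$ if the users select distinct $U$-best channels.

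\section{Tools From Known Results}\label{sec:known}

Let $\bar X_{i,j}(s)$ be the mean of the first $s$ observations of channel $i$ by user $j$. The statistic of \cite{ACF}, called $g^{\mbox{\tiny MEAN}}$ in \cite{AMTS}, is
\begin{equation}\label{eqn:g}
g_j(i;t):=\bar X_{i,j}(s)+\sqrt{\frac{2\log t}{s}},\quad s=T_{i,j}(t-1).
\end{equation}

Hoeffding's inequality \cite{H} states that the mean of $s$ i.i.d.\ variables in $[0,1]$ differs from its expectation by more than $\epsilon$ with probability at most $2e^{-2s\epsilon^2}$. The selections in a slot are made before its channel states are revealed. Hence, the successive observations of channel $i$ by user $j$ are i.i.d.\ with mean $\mu_i$ (if there are only finitely many, extend them by independent copies). For fixed $i,j,s,t$, this gives
\begin{equation}\label{eqn:hoeffding}
\Pbb\Bigl[\,|\bar X_{i,j}(s)-\mu_i|>\sqrt{2\log t/s}\,\Bigr]\leq 2t^{-4}.
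\end{equation}

\section{Main Results}\label{sec:main}

\subsection{The Policy $\rand$}

Every user runs Algorithm~\ref{algo:rand}. Ties between statistics are broken in any fixed order.

\begin{algorithm}
{\bf Init:} Select each channel once in slots $1,\ldots,C$. Set $r\leftarrow1$.\\
{\bf Loop:} In each slot $t>C$:
\begin{enumerate}
\item List the channels in decreasing order of $g_j(\cdot\,;t)$.
\item Select the $r$th channel on the list.
\item If a collision is detected, draw a new $r$ uniformly from $\{1,\ldots,U\}$, independently of everything else.
\end{enumerate}
\caption{The policy $\rand$ of \cite{AMTS} at user $j$.}\label{algo:rand}
\end{algorithm}

\subsection{Preliminaries: Good Slots}\label{sec:prelim}

Define the gaps $\Delta_1:=1$ and $\Delta_i:=\mu_{\min(i-1,U)}-\mu_i$ for $i\geq2$. They lie in $(0,1]$ and satisfy
\begin{equation}\label{eqn:gap}
\mu_i+\Delta_i\leq\mu_k\quad\text{whenever $k<i$ and $k\leq U$.}
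\end{equation}
Fix a horizon $n\geq2$, and let $L_i:=32\log n/\Delta_i^2$. These quantities appear only in the analysis.

\begin{definition}[Good Slots]
Channel $i$ is {\em saturated} for user $j$ in slot $t$ if $T_{i,j}(t-1)>L_i$. A slot $t\leq n$ is {\em accurate} if $t>C$ and, for all $i$ and $j$,
\[ |\bar X_{i,j}(s)-\mu_i|\leq\sqrt{2\log t/s},\quad s=T_{i,j}(t-1). \]
It is {\em good} if it is accurate and each user selects a channel that is saturated for that user. Otherwise it is {\em bad}.
\end{definition}

Since $2\sqrt{2\log n/L_i}=\Delta_i/2$, in an accurate slot we have
\begin{align}
g_j(i;t)&\geq\mu_i&&\text{for every $i$,}\label{eqn:lo}\\
g_j(i;t)&<\mu_i+\Delta_i/2&&\text{if $i$ is saturated for $j$.}\label{eqn:hi}
\end{align}
Together with \eqref{eqn:gap}, this gives the following property of each user's list.
\begin{itemize}
\item[($*$)] In an accurate slot, a saturated channel $i$ comes after every $U$-best channel $k<i$. In particular, a saturated channel among the first $U$ entries is $U$-best.
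\end{itemize}
Hence, in a good slot all users select $U$-best channels, and a good slot without a collision has $\ell(t)=0$.

\subsection{Regret Bounds under $\rand$}

It remains to count the bad slots and the good slots with a collision. Let $B(n)$ be the number of bad slots among $1,\ldots,n$.

\begin{lemma}[Number of Bad Slots]\label{lemma:bad}
We have
\[ \Ebb[B(n)]\leq U\sum_{i=1}^C L_i+2UC. \]
\end{lemma}
\begin{myproof} See Appendix~\ref{proof:bad}. \end{myproof}

In a good slot, the statistic of a selected channel is close to the availability of that channel. To change channels at a fixed rank $r$, the $r$th largest statistic would have to jump across a gap. The statistics move too slowly for this.

\begin{lemma}[Same Rank, Same Channel]\label{lemma:stay}
If slots $t$ and $t+1$ are good and a user has the same rank in both, then it selects the same channel in both.
\end{lemma}
\begin{myproof} See Appendix~\ref{proof:stay}. \end{myproof}

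Next, consider a user that draws a new rank. If one of its first $U$ entries is unsaturated, it may select that entry and make the slot bad. If none is, then by ($*$) it selects a uniformly random $U$-best channel, and the users may separate. Either outcome ends a run of good slots with collisions. Let $\Ec_t$ be the event that slot $t$ is good and some user collides in it.

\begin{lemma}[End of a Run of Collisions]\label{lemma:escape}
Let $p:=\theta\,U!/U^U$. For $1\leq t<n$,
\[ \Pbb[\Ec_t\cap\Ec_{t+1}]\leq(1-p)\,\Pbb[\Ec_t]. \]
\end{lemma}
\begin{myproof} See Appendix~\ref{proof:escape}. \end{myproof}

The three lemmas combine into a one-step recursion.

\begin{theorem}[Logarithmic Regret Under $\rand$]\label{thm:upper}
For all $1\leq U\leq C$ and $n\geq2$,
\begin{equation}\label{eqn:main}
R(n)\leq\mu_1U^2\Bigl(1+\frac{U^U}{\theta\,U!}\Bigr)\biggl[\sum_{i=1}^C\frac{32\log n}{\Delta_i^2}+2C\biggr].
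\end{equation}
\end{theorem}
\begin{myproof}
If slot $t$ is good and has no collision, then all users keep their ranks, and Lemma~\ref{lemma:stay} rules out $\Ec_{t+1}$. So $\Ec_{t+1}$ can occur only if $\Ec_t$ occurs or slot $t$ is bad. By Lemma~\ref{lemma:escape},
\[ \Pbb[\Ec_{t+1}]\leq(1-p)\,\Pbb[\Ec_t]+\Pbb[\text{slot $t$ is bad}]. \]
Summing over $1\leq t<n$ and using $\Pbb[\Ec_1]=0$, we obtain $p\sum_{t=1}^n\Pbb[\Ec_t]\leq\Ebb[B(n)]$. Hence, the number $N(n)$ of slots $t\leq n$ that are bad or have a collision satisfies
\begin{equation}\label{eqn:N}
\Ebb[N(n)]\leq(1+1/p)\,\Ebb[B(n)].
\end{equation}
These slots have $\ell(t)\leq U\mu_1$, and all others have $\ell(t)=0$. Lemma~\ref{lemma:bad} now gives \eqref{eqn:main}.
\end{myproof}

\section{Lower Bound \& Comparison with the Original Analysis}\label{sec:lower}

\subsection{Lower Bound For $\rand$}

A user can settle on channel $U$ only after it has sensed channel $U+1$ often. This yields a matching lower bound.

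\begin{theorem}[Lower Bound]\label{thm:lower}
If $U<C$, then
\[ \liminf_{n\to\infty}\frac{R(n)}{\log n}\geq\frac{\mu_U-\mu_{U+1}}{2}. \]
Hence, $\rand$ has $\Theta(\log n)$ regret.
\end{theorem}
\begin{myproof}
By \eqref{eqn:N}, Lemma~\ref{lemma:bad} and Markov's inequality, $N(n)<n/2$ with probability $1-o(1)$. On this event, some slot $t\in(n/2,n]$ is good and has no collision, so some user $j$ selects channel $U$ in it. This channel is among the first $U$ entries of the list of $j$, and by ($*$) it comes after channels $1,\ldots,U-1$. It therefore comes before channel $U+1$. By \eqref{eqn:g} and \eqref{eqn:hi},
\[ \sqrt{\frac{2\log t}{T_{U+1,j}(t-1)}}\leq g_j(U+1;t)\leq g_j(U;t)<2. \]
Thus, channel $U+1$ has been selected in more than $\frac12\log(n/2)$ slots. In each of them at most $U-1$ other channels are selected, so the loss $\ell$ is at least $\mu_U-\mu_{U+1}$.
\end{myproof}

\subsection{Dependence on the Number of Users}

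The shorter proof loses at most an absolute factor in the leading constant. In the bound claimed in \cite{AMTS}, collisions contribute
\[ \mu_1U^2\binom{2U-1}{U}\sum_{a=1}^U\sum_{b=a+1}^C\frac{8}{(\mu_a-\mu_b)^2} \]
to the coefficient of $\log n$, and that calculation corresponds to $\theta=1$. Let $C\geq2$. Each $\Delta_i$ with $i\geq2$ occurs in the double sum, and $\Delta_1\geq\Delta_2$. For $\theta=1$, the ratio of the coefficient in \eqref{eqn:main} to the one above is therefore at most
\[ 16\,\frac{U^U}{U!}\binom{2U-1}{U}^{-1}=16\prod_{k=0}^{U-1}\frac{U}{U+k}. \]
This never exceeds $16$, and it decays exponentially in $U$.

\subsection{Time Spent with a Wrong Order}

Let $T'(n)$ be the number of slots up to $n$ in which the list of some user does not begin with $1,\ldots,U$ in this order. Lemma~3 of \cite{AMTS} asserts that $\Ebb[T'(n)]=O(\log n)$. However, a user of rank $r$ does not sense the first $r-1$ channels on its list, so an overrated channel can stay there. The next result is not used in the proofs above.

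\begin{proposition}[Wrong Order in Linearly Many Slots]\label{prop:wrong}
Let $U=C=2$, and let both users break ties in the same order. Under either form of feedback,
\[ \Ebb[T'(n)]\geq(\mu_1\mu_2)^6\,(n-6)/64. \]
\end{proposition}
\begin{myproof} See Appendix~\ref{proof:wrong}. \end{myproof}

\section{Conclusion}\label{sec:conclusion}

We proved that $\rand$ has logarithmic regret by looking at two consecutive slots at a time. The users need not learn the order of the channels. An overrated channel that is never selected is harmless until its user collides. Once the user draws a new rank, that channel is selected with constant probability, and this can happen only logarithmically often before it is saturated.

Two questions are left open here. Our coefficient of $\log n$, like that of \cite{AMTS}, is exponential in $U$, and we do not know whether a polynomial one holds. We have also not determined the exact order of the regret when $U=C\geq2$.

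\appendix

\subsection{Proof of Lemma~\ref{lemma:bad}}\label{proof:bad}

The first $C$ slots are bad. By \eqref{eqn:hoeffding} and a union bound over $i$, $j$ and $1\leq s<t$, a slot $t>C$ fails to be accurate with probability at most $2UCt^{-3}$. The expected number of slots that are not accurate is thus at most
\[ C+2UC\sum_{t\geq2}t^{-3}\leq2UC. \]
In every other bad slot $t$, some user $j$ selects a channel $i$ with $1\leq T_{i,j}(t-1)\leq L_i$. Each such selection increases $T_{i,j}$ by one, so there are at most $L_i$ of them for each pair $(i,j)$. \done

\subsection{Proof of Lemma~\ref{lemma:stay}}\label{proof:stay}

Let user $j$ have rank $r$ in both slots, and let it select channel $a$ in slot $t$ and channel $b$ in slot $t+1$. Both are $U$-best. By \eqref{eqn:gap}, the intervals $I_i:=[\mu_i,\mu_i+\Delta_i)$, $1\leq i\leq U$, are disjoint. By \eqref{eqn:lo} and \eqref{eqn:hi}, $g_j(b;t+1)\in I_b$. It suffices to show that this number also lies in $I_a$.

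Channel $a$ is saturated in both slots, so its statistic lies in $[\mu_a,\mu_a+\Delta_a/2)$ in both. No other channel receives a new observation. Hence, each of the other statistics increases from slot $t$ to slot $t+1$, by at most
\[ \sqrt{2\log(t+1)}-\sqrt{2\log t}\leq\frac1t<\frac{\Delta_a}{2}. \]
Here we used $t>T_{a,j}(t-1)>L_a>2/\Delta_a\geq2$.

Channel $a$ is in position $r$ in slot $t$. So in slot $t+1$, the channels that were in positions $1,\ldots,r$ have statistics at least $\mu_a$, and those that were in positions $r,\ldots,C$ have statistics below $\mu_a+\Delta_a$. The $r$th largest statistic in slot $t+1$, which is $g_j(b;t+1)$, therefore lies in $I_a$. \done

\subsection{Proof of Lemma~\ref{lemma:escape}}\label{proof:escape}

Condition on the history up to and including the selections in slot $t$. This determines whether $\Ec_t$ occurs; suppose that it does. Let $m$ be the number of colliding users. The other $U-m$ users hold distinct $U$-best channels. Let $F$ be the set of the remaining $m$ $U$-best channels.

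The collisions take place on at most $\lfloor U/2\rfloor$ channels, all $U$-best. So all of them are detected with probability at least $\theta$. Condition further on any values of $W_1(t),\ldots,W_C(t)$ for which this happens. The lists in slot $t+1$, the saturated channels, and the accuracy of that slot are now determined. Only the $m$ new ranks remain random. We show that $\Ec_{t+1}$ fails with conditional probability at least $U!/U^U$. This is clear if slot $t+1$ is not accurate, so assume that it is. Note that $k!/U^k\geq U!/U^U$ for $1\leq k\leq U$.

{\bf Case 1:} One of the $m$ users has an unsaturated channel among its first $U$ entries in slot $t+1$. It selects that channel with probability $1/U\geq U!/U^U$, and then the slot is bad.

{\bf Case 2:} For each of the $m$ users, the first $U$ entries are all saturated. By ($*$), they are the $U$-best channels. So these users select independent, uniformly random $U$-best channels. With probability $m!/U^m\geq U!/U^U$, they select distinct channels of $F$. If this happens and slot $t+1$ is good, then the other users keep their channels by Lemma~\ref{lemma:stay}, and nobody collides. \done

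\subsection{Proof of Proposition~\ref{prop:wrong}}\label{proof:wrong}

Call the channels $x$ and $y$, where $x$ wins ties. Suppose that both are free in slots $1,\ldots,6$. Up to slot $7$, each user then lists first the channel that it has sensed less often, or $x$ if the counts are equal. The following run is possible. The counts are those of $(x,y)$ before the slot.
\begin{center}
\begin{tabular}{c|cc|c|c}
Slot & User 1 & User 2 & Ranks & Selections\\\hline
3 & $(1,1)$ & $(1,1)$ & $1,1$ & $x,x$\\
4 & $(2,1)$ & $(2,1)$ & $2,1$ & $x,y$\\
5 & $(3,1)$ & $(2,2)$ & $2,1$ & $x,x$\\
6 & $(4,1)$ & $(3,2)$ & $1,1$ & $y,y$\\
7 & $(4,2)$ & $(3,3)$ & $2,2$ & $x,y$
\end{tabular}
\end{center}
Both ranks are redrawn after slots $3$, $5$ and $6$, so this event has probability $(\mu_1\mu_2)^6/64$.

After slot $7$, the channel that a user did not select has sample mean $1$ and strictly fewer observations than the channel it did select. The unselected channel is thus listed first, and the user, whose rank is $2$, repeats its selection. By induction this continues forever, without a collision. The two lists are opposite in every slot $t\geq7$, so one of them is wrong. \done

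\end{document}
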